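# The exact price of unknown change points for U-statistics, in low and high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be the mean of a square-integrable kernel of degree $m$. We observe $n$ independent variables whose law changes at unknown times, at least $L\ge m$ apart, and estimate the time average of $\theta$. We find the local minimax risk near a homogeneous law, with its constant. For a fixed kernel and any $L=o(n)$, the $j$th Hoeffding component enters this risk with exactly $j+(j-1)/L$ times the weight it has when the segmentation is known. As the segments grow, the price of not knowing them therefore tends to the Hoeffding rank of the kernel. A jackknifed moving U-statistic attains the bound. For coordinatewise kernels, fixed $L$, and $d$ independent coordinates sharing one segmentation, there is a phase transition: the full price is paid if $d/n\to0$, and none is paid if $d/n\to\infty$. For a scalar parameter with finite fourth kernel moments, fixed $L$ and a given candidate change time, we also construct a test of constancy that is valid under nuisance changes. It attains the maximin local power when the hypotheses allow a negligible cumulative error. For exact constancy we give upper and lower bounds on that power.

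**Keywords:** change point analysis, high-dimensional statistics, local minimax risk, phase transition, U-statistics

## 1 Introduction

A U-statistic estimates $\theta(F)=\int h\,dF^m$ by averaging a symmetric kernel $h$ over all $m$-subsets of a sample. For i.i.d. data it is the best unbiased estimator (Halmos, 1946), and its limiting covariance $m^2\Sigma_1$ involves only the first projection of the kernel (Hoeffding, 1948). Li, Cai and Hu (2026) extend this first-order description to the sequential process of an order-two U-statistic in growing dimension. They show that the degenerate part is negligible, and apply the resulting Gaussian approximation to test $\theta_1=\dots=\theta_n$, where $\theta_t=\theta(F_t)$ and $F_t$ is the law at time $t$.

This hypothesis restricts only the parameter, but the null distribution of their test is derived for identically distributed data. The difference matters. A location shift at time $n/2$ leaves Gini's mean difference unchanged. Yet the U-statistic of the last $3n/4$ observations estimates the mean difference of a mixture, which is strictly larger, and the CUSUM statistic diverges. The same cross terms produce the eccentricity studied by Dehling, Vogel and Wendler (2026). We ask what replaces $m^2\Sigma_1$ when a procedure must tolerate such changes, and whether the answer depends on the dimension.

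With a known segmentation into short pieces, this is a problem of the type introduced by Neyman and Scott (1948); see Bickel and Klaassen (1986) for efficiency theory. With an unknown segmentation, the closest results concern the noise variance under a piecewise constant mean. Müller and Stadtmüller (1999) regress difference-based estimators on their lags, and Tecuapetla-Gómez and Munk (2017) treat autocovariances. Hao, Niu and Xiao (2023) place the sample on a circle, obtain exactly unbiased variance estimators, and prove minimax results among *equivariant unbiased quadratic* estimators. We borrow their circular indexing. For the variance kernel our estimator reduces to theirs, and our constant appears in their Corollary 3.

Other work addresses related questions. Mies (2023) tests for changes in functionals when the nonstationarity has bounded $p$-variation. Liu and Liu (2026) obtain optimal rates for high-dimensional change points using antisymmetric two-sample kernels. Bai (2010) shows that a common break can be located consistently in a wide panel. None of these gives an efficiency bound over all estimators under frequent unknown changes.

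Our main result is such a bound. Suppose that segments have length at least $L\ge m$, and let $\Sigma_j$ be the covariance of the $j$th Hoeffding projection. For a fixed kernel and any $L=o(n)$, the local minimax risk for $n^{-1}\sum_t\theta_t$ near a homogeneous law is $\operatorname{tr}\Gamma_L/n$. With a known segmentation it is $\operatorname{tr}\Lambda_L/n$. Here

$$
\Gamma_L=\sum_{j=1}^m\binom mj^2\frac{j(L+1)-1}{\binom Lj}\,\Sigma_j,
\qquad
\Lambda_L=\sum_{j=1}^m\binom mj^2\frac{L}{\binom Lj}\,\Sigma_j. \tag{1}
$$

Thus the degenerate components, which are negligible for i.i.d. data, determine the whole price of unknown change points.

Our second result shows that high dimension can remove this price. For coordinatewise kernels, independent coordinates and fixed $L$, the constant is $\Gamma_L$ when $d\ll n$ and $\Lambda_L$ when $d\gg n$.

The main step is the lower bound. The efficient estimator is a difference of two moving U-statistics, so the matching perturbation of the model has negative weights and is not a prior. We realize it as a small tilt of a prior under which changes are rare, and control the construction uniformly in $L$.

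Section 2 states these results, Section 3 applies them to change point testing, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Main results

### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be independent, with laws $\mathbf F=(F_1,\dots,F_n)$ on a measurable space $\mathcal X$. Let $h:\mathcal X^m\to\mathbb R^d$ be symmetric and measurable. Throughout, $m\le L$ and $n\ge2L+1$. The target is $\bar\theta=n^{-1}\sum_t\theta_t$.

We write $\mathbf F\in\mathcal M$ if $\{1,\dots,n\}$ has a partition into intervals of length at least $L$ on each of which $F_t$ is constant. The slightly larger model $\mathcal M^\circ$ uses arcs of $\mathbb Z/n\mathbb Z$ in place of intervals. Our basic assumption concerns a reference law $F$.

**(A1)** $\int\|h\|^2dF^m<\infty$, and $h$ is not $F^m$-almost surely constant.

The Hoeffding decomposition under $F$ is

$$
h(x_1,\dots,x_m)=\theta(F)+\sum_{\emptyset\ne S\subset\{1,\dots,m\}}h_{|S|}(x_S),
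$$

where each $h_j$ integrates to zero in each argument. Put $\Sigma_j=\int h_jh_j^\top dF^j$ and $c_j=\{j(L+1)-1\}/\binom Lj$.

Fix $\epsilon\in(0,1]$. Let $\mathcal N_\epsilon$ consist of all $\mathbf F$ with $|dF_t/dF-1|\le\epsilon/\sqrt L$ for every $t$. The local minimax risk is

$$
R_n=\inf_T\ \sup_{\mathbf F\in\mathcal M\cap\mathcal N_\epsilon}\mathbb E_{\mathbf F}\|T-\bar\theta\|^2,
$$

where the infimum is over all estimators. The oracle risk $R_n^{\rm or}$ is defined in the same way, except that $T$ is also given a partition as above, and the supremum includes that partition.

The letter $C$ denotes constants depending only on $m$. We write $a_n\simeq b_n$ if

$$
1\le\liminf a_n/b_n\le\limsup a_n/b_n\le1+C\epsilon .
$$

Letting $\epsilon\downarrow0$ then gives the exact local constant.

For $m=2$, formula (1) reads

$$
\Gamma_L=4\Sigma_1+\frac{4L+2}{L(L-1)}\Sigma_2,\qquad \Lambda_L=4\Sigma_1+\frac2{L-1}\Sigma_2 .
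$$

The following kernels are those considered by Li, Cai and Hu (2026). We call a kernel *coordinatewise* if its $a$th component applies one fixed scalar kernel to the $a$th coordinates of its arguments.

**Example 1 (Gini's mean difference).** This is the coordinatewise kernel built from $|x-y|$. For a uniform coordinate on $[0,1]$, $\Sigma_1=1/180$ and $\Sigma_2=2/45$. Even at $L=10$, $\Gamma_L$ is about $1.93$ times Hoeffding's variance.

**Example 2 (Characteristic dispersion).** Use $\cos(x-y)$ in each coordinate. For a Cauchy coordinate,

$$
\Gamma_L=2\theta(1-\theta)+\frac{2L+1}{L(L-1)}(1-\theta)^2 .
$$

The degenerate term dominates for widely dispersed data, namely when $\theta\ll1/L$.

**Example 3 (Spatial Kendall's tau).** The kernel $\operatorname{vec}\{(x-y)(x-y)^\top\}/\|x-y\|^2$, set to zero on the diagonal, is bounded. Theorem 1 below covers it in every dimension, and Theorem 2 in fixed dimension, without moment conditions on the data.

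### 2.2 An exact bound for unbiased estimators

For an index set $I$ with $|I|\ge m$, let $U(I)$ be the U-statistic of $(X_t)_{t\in I}$. With indices modulo $n$, define

$$
I_{t,i}=\{t-i,\dots,t-i+L-1\},\qquad I'_{t,i}=\{t-i,\dots,t-i+L\}\setminus\{t\},
$$

$$
Y_t=\sum_{i=0}^{L-1}U(I_{t,i})-\sum_{i=1}^{L-1}U(I'_{t,i}),\qquad \bar Y=\frac1n\sum_{t=1}^nY_t .
$$

Thus $Y_t$ is the amount by which the sum of all window U-statistics drops when $X_t$ is deleted from the sequence. It is a pseudo-value in the sense of Tukey (1958).

**Lemma 1.** *Suppose that all kernel evaluations are integrable. If $t$ lies in an arc of length $L$ on which the law is constant, then $\mathbb EY_t=\theta_t$. Moreover, with sums over arcs,*

$$
n\bar Y=(L+2)\sum_{|I|=L}U(I)-(L+1)\sum_{|I|=L+1}U(I). \tag{2}
$$

**Theorem 1.** *Under (A1), the following hold for every $n\ge 2L+1$ and every $d$.*

(i) *$\operatorname{Cov}_F(\bar Y)=\Gamma_L/n$. On $\mathcal M^\circ\cap\mathcal N_\epsilon$, we have $\mathbb E_{\mathbf F}\|\bar Y-\bar\theta\|^2\le(1+C\epsilon)\operatorname{tr}\Gamma_L/n$.*

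(ii) *If $T\in L^2(F^n)$ is unbiased for $\bar\theta$ on $\mathcal M^\circ\cap\mathcal N_\epsilon$, then*

$$
\operatorname{Cov}_F(T)=\Gamma_L/n+\operatorname{Cov}_F(T-\bar Y).
$$

Since $\bar Y$ does not depend on $F$, it is the best unbiased estimator on $\mathcal M^\circ$ at all such homogeneous laws simultaneously.

### 2.3 The bound for arbitrary estimators

Theorem 1 leaves room for biased procedures, such as those that first estimate the change points. The next theorem shows that they gain nothing under the following condition, in which $L$ may depend on $n$.

**(A2)** One of the following holds.

(a) The kernel $h$ and the law $F$ are fixed, and $L=o(n)$.

(b) The kernel is coordinatewise, all coordinates of $F$ have the same fixed marginal law, and $d^2L=o(n)$. The coordinates may be arbitrarily dependent.

**Theorem 2.** *Under (A1) and (A2),*

$$
R_n\simeq\frac{\operatorname{tr}\Gamma_L}{n},\qquad R_n^{\rm or}\simeq\frac{\operatorname{tr}\Lambda_L}{n}.
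$$

**Corollary 1.** *Let $h$ and $F$ be fixed and satisfy (A1), and let $r=\min\{j:\Sigma_j\ne0\}$ be the Hoeffding rank. If $L\to\infty$ and $L=o(n)$, then*

$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\left|R_n/R_n^{\rm or}-r\right|=0 .
$$

Long segments thus make the change points irrelevant for a non-degenerate kernel. For a degenerate kernel of order two, not knowing them doubles the risk, for every sequence $L\to\infty$ with $L=o(n)$.

A vanishing fraction of change times already forces the full price.

**Proposition 1.** *Let $h$, $F$ and $L$ be fixed, and assume (A1). Let $R_n(J_n)$ be the risk $R_n$ restricted to sequences with at most $J_n$ changes. Then $\lim_{\epsilon\downarrow0}\limsup_n|nR_n(J_n)-v|=0$, where*

$$
v=m^2\operatorname{tr}\Sigma_1\quad\text{if }J_n/\sqrt n\to0,
\qquad
v=\operatorname{tr}\Gamma_L\quad\text{if }J_n/\sqrt n\to\infty .
$$

The lower bounds rest on the next lemma. Norms of functions are $L^2$ norms under powers of $F$, and norms of measures are total variation norms.

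**Lemma 2 (Least favourable perturbation).** *Let $d=1$, assume (A1), and let $0<\gamma\le1/2$. There is a constant $K=K(h,F,\epsilon,\gamma)$ such that the following holds for every $L\ge m$, with $B=\lceil\gamma^{-3}\rceil L$.*

*There is a family $\mathcal I$ of intervals in $\{L+1,\dots,B-L\}$, with lengths between $L$ and $2L$. For each $I\in\mathcal I$ there is a finitely supported signed measure $\nu_I$, of total mass zero, on the laws $G$ with $|dG/dF-1|\le\epsilon/\sqrt L$. With*

$$
s_I(x)=\int\prod_{t\in I}\frac{dG}{dF}(x_t)\,\nu_I(dG),\qquad s=\sum_{I\in\mathcal I}s_I,
$$

*these satisfy*

$$
\sum_I|I|\int\theta\,d\nu_I=B,\qquad
\|s\|^2\le\frac{(1+C\gamma)B}{\Gamma_L},\qquad
\sum_I\|\nu_I\|\le K\sqrt{\frac L{\Gamma_L}} . \tag{3}
$$

*The relations (3) can also be achieved with $\Lambda_L$ in place of $\Gamma_L$, with $B=L$ and $\mathcal I=\{\{1,\dots,L\}\}$.*

Signed measures with prescribed moments are a familiar tool for lower bounds (Lepski, Nemirovski and Spokoiny, 1999). Here they also act on the position and length of a segment, and this produces the factor $j+(j-1)/L$.

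### 2.4 A phase transition in the dimension

Now let $h$ be a fixed scalar kernel and $F$ a fixed law, so that $\Gamma_L$ and $\Lambda_L$ are numbers. We apply $h$ coordinatewise to observations in $\mathcal X^d$.

**(A3)** $L\ge m\ge2$ is fixed. The laws are products $F_t=\bigotimes_{a=1}^dF_{t,a}$ with $|dF_{t,a}/dF-1|\le\epsilon/\sqrt L$. The joint laws satisfy $\mathbf F\in\mathcal M$, so one segmentation serves all coordinates.

Let $R_{n,d}$ and $R^{\rm or}_{n,d}$ be the minimax and oracle risks over this class, for squared Euclidean loss.

**Theorem 3.** *Assume (A1) and (A3). Then $R^{\rm or}_{n,d}\simeq d\Lambda_L/n$ for every sequence $d=d_n$, and*

$$
R_{n,d}\simeq
\begin{cases}
d\,\Gamma_L/n,&\text{if }d/n\to0,\\[2pt]
d\,\Lambda_L/n,&\text{if }d/n\to\infty .
\end{cases}
$$

No lower bound on the jump sizes is assumed, so the change points cannot in general be recovered. The threshold has another source. We can fit a segmentation whose bias vector has $\ell^1$ norm $O(\sqrt d)$. The average bias per coordinate is then $O(d^{-1/2})$, which is below the noise level $n^{-1/2}$ when $d\gg n$. The few coordinates with large bias are repaired using $\bar Y$. For Examples 1 and 2, the resulting estimator does not depend on $F$.

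## 3 Statistical applications

### 3.1 Application to change point testing under nuisance changes

In this section $h$ is a fixed scalar kernel and $L$ is fixed. Fix $\tau\in(0,1)$ and $\alpha\in(0,1/2)$, and put $k^*=\lfloor n\tau\rfloor$. Let $\mathcal H_n(\delta,\Delta)$ consist of those $\mathbf F\in\mathcal M$ for which some $\vartheta\in\mathbb R$ satisfies

$$
\max_{k\le n}\Big|\sum_{t\le k}\big(\theta_t-\vartheta-\delta n^{-1/2}1\{t>k^*\}\big)\Big|\le\Delta .
$$

Then $\mathcal H_n(0,0)$ is the hypothesis $\theta_1=\dots=\theta_n$. The larger class $\mathcal H_n(0,n^{1/3})$ also permits fluctuations that are negligible on the CUSUM scale $\sqrt n$.

Put $v_t=1\{t>k^*\}-(n-k^*)/n$. Split the time axis into $\lceil n^{1/4}\rceil$ intervals $B_i$ whose lengths differ by at most one. Define

$$
\mathcal C_n=\sum_tv_tY_t,\qquad
\hat\sigma_n^2=\max\Big\{\sum_i\Big(\sum_{t\in B_i}v_t(Y_t-\bar Y)\Big)^2,\ \frac n{\log^2n}\Big\}.
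$$

We reject when $\mathcal C_n>z_{1-\alpha}\hat\sigma_n$, where $z_{1-\alpha}$ is the standard normal quantile. For fixed $\delta>0$, write

$$
\operatorname{pow}(v)=\Phi\big(\delta\sqrt{\tau(1-\tau)/v}-z_{1-\alpha}\big).
$$

**Theorem 4.** (i) *For every $M<\infty$, the test has asymptotic level at most $\alpha$, uniformly over all $\mathbf F\in\mathcal H_n(0,n^{1/3})$ with $\max_{|S|=m}\mathbb Eh(X_S)^4\le M$.*

(ii) *If (A1) holds and $h\in L^4(F^m)$, then*

$$
\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\mathcal H_n(\delta,n^{1/3})\cap\mathcal N_\epsilon}\mathbb P_{\mathbf F}(\text{reject})=\operatorname{pow}(\Gamma_L).
$$

Part (i) is not local. It allows of order $n$ nuisance changes, whose sizes are restricted only by the moment bound.

### 3.2 Application to optimal power

Suppose that $m\ge2$ and $h_1\ne0$. Let $h_2^\circ$ be obtained by projecting $h_2$, in each argument, onto the orthogonal complement of $h_1$. Put

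$$
\Gamma_L^\circ=m^2\|h_1\|^2+\binom m2^2c_2\|h_2^\circ\|^2 .
$$

Up to normalization, $h_2^\circ$ is the second fundamental form at $F$ of the level set $\{G:\theta(G)=\theta(F)\}$.

**Theorem 5.** *Assume (A1). Let $\varphi_n$ be tests with asymptotic level at most $\alpha$, uniformly on $\mathcal H_n(0,\Delta_n)\cap\mathcal N_\epsilon$. Then*

$$
\limsup_{n\to\infty}\ \inf_{\mathcal H_n(\delta,\Delta_n)\cap\mathcal N_\epsilon}\mathbb E_{\mathbf F}\varphi_n\le
\begin{cases}
\operatorname{pow}(\Gamma_L),&\text{if }\Delta_n=n^{1/3},\\
\operatorname{pow}(\Gamma_L^\circ),&\text{if }\Delta_n=0,\ m\ge2,\ h_1\ne0 .
\end{cases}
$$

The test of Section 3.1 is therefore locally maximin for $\Delta_n=n^{1/3}$. For exact constancy, the local maximin power lies between $\operatorname{pow}(\Gamma_L)$ and $\operatorname{pow}(\Gamma_L^\circ)$. In particular, the i.i.d. power $\operatorname{pow}(m^2\Sigma_1)$ cannot be guaranteed when $h_2^\circ\ne0$.

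For $m=2$, let $\mathsf A$ be the integral operator with kernel $h_2$, and let $g=h_1/\|h_1\|$. Then

$$
\Gamma_L-\Gamma_L^\circ=c_2\big(2\|\mathsf Ag\|^2-\langle\mathsf Ag,g\rangle^2\big).
$$

The two bounds coincide if $\mathsf Ag=0$, as happens for the variance under a law with zero skewness. They nearly coincide for high-dimensional data. If $h$ is the sum of the kernel of Example 1 or 2 over $p$ i.i.d. coordinates, then $\|\mathsf A\|_{\rm op}^2\le\|h_2\|^2/p$, and hence $\Gamma_L^\circ\ge(1-2/p)\Gamma_L$.

## 4 Concluding remark

Near a homogeneous law, and in the regimes of Theorem 2, unknown change points replace Hoeffding's covariance by $\Gamma_L$. Theorem 3 shows that sufficiently many independent coordinates bring it down to the oracle value $\Lambda_L$.

These optimality results are local, and they assume independence over time and a known lower bound $L$ on the spacing. We have not determined the constants in the critical regimes $d\asymp n$ and $J_n\asymp\sqrt n$. Nor have we closed the gap between $\Gamma_L^\circ$ and $\Gamma_L$ for exact constancy in general.

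## Appendix: Proofs

We use $L^{1-j}\le L/\binom Lj\le c_j\le CL^{1-j}$ throughout. For a scalar kernel this gives

$$
\sum_{j=1}^mL^{-j/2}\|h_j\|\le m\sqrt{\Lambda_L/L}\le m\sqrt{\Gamma_L/L}. \tag{4}
$$

For bounded $\phi$ with $\int\phi\,dF=0$ and $\phi\ge-1$,

$$
\theta\big((1+\phi)F\big)=\theta(F)+\sum_{j=1}^m\binom mj\langle h_j,\phi^{\otimes j}\rangle . \tag{5}
$$

By polarization, the powers $\phi^{\otimes j}$ of such functions span a dense subspace of the symmetric, completely degenerate functions in $L^2(F^j)$. The letter $K$ denotes constants that may depend on the quantities held fixed, but not on $n$.

### A.1 Proof of Lemma 1

The mean of $U(I)$ depends only on the multiset of laws indexed by $I$. Suppose that the law is constant on $I_{t,i_0}$.

If $i>i_0$, then $I'_{t,i}$ is $I_{t,i}$ with $t$ replaced by $t-i+L\in I_{t,i_0}$. If $1\le i\le i_0$, then $I'_{t,i}$ is $I_{t,i-1}$ with $t$ replaced by $t-i\in I_{t,i_0}$. Neither replacement changes the mean. So everything in $\mathbb EY_t$ cancels except $\mathbb EU(I_{t,i_0})=\theta_t$.

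In $\sum_tY_t$, each arc of length $L$ occurs $L$ times with a plus sign. Each arc of length $L+1$ occurs with a minus sign once for each deleted interior point. For such an arc, $\sum_{t\in I}U(I\setminus\{t\})=(L+1)U(I)$. The endpoint deletions produce every arc of length $L$ twice. This gives (2). ∎

### A.2 Proof of Theorem 1

*Weights.* Insert the Hoeffding decomposition in (2) to get

$$
\bar Y=\theta(F)+\frac1n\sum_{j=1}^m\binom mj\sum_{|S|=j}w_S\,h_j(X_S). \tag{6}
$$

Here $w_S=0$ unless $S$ lies in an arc of length $L+1$. In that case let $\sigma=\sigma(S)\le L$ be the distance between its first and last points. Exactly $L-\sigma$ arcs of length $L$ and $L+1-\sigma$ arcs of length $L+1$ contain $S$. Hence

$$
w_S=w_j(\sigma):=c_j-\frac{(j+1)\sigma}{\binom Lj},\qquad |w_S|\le c_j . \tag{7}
$$

By (2), $\sum_{|S|=j}w_S=n$. A uniform $j$-subset of an interval of length $\ell$ has mean span $(j-1)(\ell+1)/(j+1)$, so (2) also gives $\sum_{|S|=j}w_S\sigma(S)=0$. Combining these identities with (7),

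$$
\sum_{|S|=j}w_S^2=nc_j . \tag{8}
$$

Orthogonality now yields $\operatorname{Cov}_F(\bar Y)=\Gamma_L/n$.

*Variance on $\mathcal N_\epsilon$.* Consider any statistic of the form (6) whose weights vanish unless $S$ lies in an arc of length $2L$. Suppose that, for $|S|=j$,

$$
|w_S|\le\bar c_j\le CL^{1-j},\qquad \sum_{|S|=j}w_S^2\le n\bar c_j .
$$

We claim that for every $\mathbf F\in\mathcal N_\epsilon$ the trace of its covariance is at most

$$
\frac{1+C\epsilon}{n}\sum_j\binom mj^2\bar c_j\|h_j\|^2 . \tag{9}
$$

Write $dF_t=(1+\phi_t)dF$. Under $\mathbf F$, the Hoeffding component of $\sum_{|S|=j}w_Sh_j(X_S)$ on a set $S'$ of size $i\ge1$ is an orthogonal projection of

$$
\sum_{S\supset S'}w_S\int h_j(X_{S'},y_{S\setminus S'})\prod_{t\in S\setminus S'}\phi_t(y_t)\,dF(y_t).
$$

Each integral has $L^2(\mathbf F)$ norm at most $(1+\epsilon)^{i/2}\|h_j\|(\epsilon/\sqrt L)^{j-i}$.

The components with $i=j$ have total variance at most $(1+\epsilon)^jn\bar c_j\|h_j\|^2$, and they are orthogonal for different $j$. For $i<j$, at most $n(2L)^{i-1}$ sets $S'$ contribute, each with at most $(4L)^{j-i}$ supersets. Their total variance is at most

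$$
CnL^{i-1}\,\bar c_j^{\,2}L^{2(j-i)}(\epsilon^2/L)^{j-i}\|h_j\|^2\le C\epsilon^2n\bar c_j\|h_j\|^2 .
$$

Minkowski's inequality proves (9). Taking $\bar c_j=c_j$ and using Lemma 1 completes (i).

*Optimality.* The difference $D=T-\bar Y$ has mean zero on $\mathcal M^\circ\cap\mathcal N_\epsilon$. Let $I$ be an arc of length $L$ or $L+1$, and let $\phi$ be bounded with mean zero. Assign the law $(1+x\phi)F$ to $I$ and $F$ to its complement. For small $x$ this sequence belongs to the model. The coefficient of $x^j$ in the mean of $D$ therefore vanishes:

$$
\mathbb E_F\Big[D\sum_{S\subset I,\,|S|=j}\phi^{\otimes j}(X_S)\Big]=0 .
$$

By density, $D$ is uncorrelated with $U(I)$. By (2), it is uncorrelated with $\bar Y$. This is (ii). ∎

### A.3 Proof of Lemma 2

*Step 1: intervals.* Put $L'=\lceil(1+\gamma)L\rceil\le2L$. Let $\mathcal I$ consist of the intervals of lengths $L$ and $L'$ with left endpoint in $\{L+1,\dots,B-3L\}$. Define

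$$
\beta_j'=\frac{w_j(L)}{L'-L},\qquad \beta_j=\frac{j+1}{\binom Lj}-\beta_j' .
$$

Let $\beta_{j,I}$ be $\beta_j$ or $\beta'_j$ according as $|I|=L$ or $L'$. Then $|\beta_{j,I}|\le C\gamma^{-1}L^{-j}$. The function

$$
\tilde w_j(\sigma)=\beta_j(L-\sigma)_++\beta_j'(L'-\sigma)_+
$$

equals $w_j$ on $[0,L]$ and goes linearly to zero on $[L,L']$. In particular,

$$
L\beta_j+L'\beta_j'=c_j . \tag{10}
$$

For a $j$-set $S$, let $\omega_S=\sum_{I\supset S}\beta_{j,I}$. If $3L\le\min S\le B-3L$, then $\omega_S=\tilde w_j(\sigma(S))$. For each such value of $\min S$, the sets of span at most $L$ contribute $c_j$ to $\sum\omega_S^2$, by (8). At most $C\gamma L^{j-1}$ sets have span strictly between $L$ and $L'$, and together they contribute at most $C\gamma c_j$.

For the remaining values of $\min S$, at most $CL^j$ sets have nonzero weight, and each has $|\omega_S|\le C\gamma^{-1}L^{1-j}$. Since $B\ge\gamma^{-3}L$, we obtain

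$$
\sum_{|S|=j}\omega_S^2\le(1+C\gamma)Bc_j . \tag{11}
$$

*Step 2: laws.* Choose finite sums $\tilde h_j=\sum_l\lambda_{jl}\phi_{jl}^{\otimes j}$, with $\phi_{jl}$ of mean zero and $|\phi_{jl}|\le1$, such that

$$
\|\tilde h_j-h_j\|\le\gamma\|h_j\|,\qquad \sum_l|\lambda_{jl}|\le\kappa\|h_j\| .
$$

Here $\kappa\ge1$ depends only on $h$, $F$ and $\gamma$. Put $\rho=\min(\epsilon,\gamma^4/\kappa)$ and $z=\rho/\sqrt L$. By inverting a Vandermonde matrix, choose $\mu_{ji}$ with

$$
\sum_{i=0}^m\mu_{ji}(i/m)^q=1\{q=j\},\qquad 0\le q\le m .
$$

Writing $[G]$ for the point mass at $G$, define provisionally

$$
\nu_I=\sum_{j=1}^m\binom mj\beta_{j,I}\,z^{-j}\sum_l\lambda_{jl}\sum_{i=0}^m\mu_{ji}\,\big[(1+iz\phi_{jl}/m)F\big].
$$

This measure has total mass zero.

*Step 3: estimates.* By (5) and (10),

$$
\sum_I|I|\int\theta\,d\nu_I=(B-4L)\sum_j\binom mj^2c_j\langle h_j,\tilde h_j\rangle\ge(1-\gamma)^2B\Gamma_L . \tag{12}
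$$

Expand $\prod_{t\in I}(1+y\phi_{jl}(x_t))=\sum_qy^qP_q$, where $\|P_q\|^2\le(2L)^q/q!$. The weights $z^{-j}\mu_{ji}$ at the points $y=iz/m$ extract $P_j$, up to a remainder of norm at most

$$
C\sum_{q>m}z^{q-j}(2L)^{q/2}/\sqrt{q!}\le C\rho L^{j/2}.
$$

Consequently

$$
s=\sum_j\binom mj\sum_{|S|=j}\omega_S\tilde h_j(x_S)+s',
$$

where, by (4),

$$
\|s'\|\le C\gamma^{-1}\kappa\rho B\sum_jL^{-j/2}\|h_j\|\le C\gamma\sqrt{B\Gamma_L}.
$$

Together with (11), this gives $\|s\|^2\le(1+C\gamma)B\Gamma_L$. Similarly,

$$
\sum_I\|\nu_I\|\le C\gamma^{-1}\kappa\rho^{-m}B\sqrt{\Gamma_L/L}.
$$

Rescale all $\nu_I$ by a common factor so that the left side of (12) equals $B$. This proves (3).

For the oracle version, take $I=\{1,\dots,L\}$ and $\beta_{j,I}=L/\binom Lj$. Then (11) and the lower bound in (12) hold with $B=L$, with $L/\binom Lj$ in place of $c_j$, and with $\Lambda_L$ in place of $\Gamma_L$. The other estimates are unchanged. ∎

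### A.4 Proofs of Theorem 2, Corollary 1 and Proposition 1

*Upper bounds.* Theorem 1 bounds $R_n$. Given a partition, refine it into intervals with lengths in $[L,2L)$ and use $n^{-1}\sum_I|I|U(I)$. This estimator is unbiased. Its weights in (6) are $|I|/\binom{|I|}j\le L/\binom Lj$, and they sum to $n$ for each $j$. So (9) bounds $R_n^{\rm or}$.

*Lower bounds.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $u$ have density $\varrho^{-1}\cos^2(\pi u/2\varrho)$ on $[-\varrho,\varrho]$. Suppose that the data have a positive density, smooth in $u$, with Fisher information at most $\mathcal J$. Then, for affine $\psi$,

$$
\mathbb E\{T-\psi(u)\}^2\ge\frac{(\psi')^2}{\mathcal J+\pi^2/\varrho^2}. \tag{13}
$$

Let $V_a$ be the $a$th diagonal entry of $\Gamma_L$, and discard components with $V_a=0$. Apply Lemma 2 to each component, obtaining $\nu_{a,I}$ and $s_a$. In case (A2)(b), apply it to the scalar kernel and let the resulting densities act on coordinate $a$. In both cases a single constant $K$ serves all $a$.

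Fix $A>0$, and put $\varrho_a=A\sqrt{V_a/n}$. By (3),

$$
\eta:=\sum_{a,I}\varrho_a\|\nu_{a,I}\|\le AKd\sqrt{L/n}\to0 .
$$

For $|u_a|\le\varrho_a$, define a prior on a block of length $B$ as follows. With probability $1-\eta$, every law in the block is $F$. The remaining mass is spread over pairs $(I,G)$ according to the nonnegative measures

$$
\sum_a\big(\varrho_a|\nu_{a,I}|+u_a\nu_{a,I}\big)(dG),\qquad I\in\mathcal I. \tag{14}
$$

The pair $(I,G)$ assigns $G$ to $I$ and $F$ to the rest of the block. Use $N=\lfloor n/B\rfloor-1$ independent blocks, followed by observations with law $F$. Every resulting sequence lies in $\mathcal M\cap\mathcal N_\epsilon$.

The marginal density $q_u$ of a block relative to $F^B$ satisfies $q_u\ge1-\eta$ and $\partial q_u/\partial u_a=s_a$. So the Fisher information of the whole sample in $u_a$ is at most

$$
\frac{N\|s_a\|^2}{1-\eta}\le\frac{(1+C\gamma)n}{(1-\eta)V_a}.
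$$

The function $\psi_a(u)=\mathbb E_u\bar\theta_a$ is affine, with slope $NB/n\to1$ in $u_a$. By (4) and (5), a perturbed block changes $n\bar\theta_a$ by at most $C\sqrt{LV_a}$. Hence $\operatorname{Var}_u(\bar\theta_a)\le C\eta V_a/n$.

Give the $u_a$ independent cosine priors, and apply (13) conditionally on the other coordinates of $u$. The triangle inequality in $L^2$ then gives, uniformly in $a$ and $T$,

$$
\mathbb E(T_a-\bar\theta_a)^2\ge\frac{V_a}n\cdot\frac{1-o(1)}{1+C\gamma+\pi^2/A^2}. \tag{15}
$$

Sum over $a$ and let $n\to\infty$, then $A\to\infty$ and $\gamma\downarrow0$. This proves the bound for $R_n$. For $R_n^{\rm or}$, use the oracle version of Lemma 2 and reveal the deterministic partition into blocks. This proves Theorem 2.

Corollary 1 follows because, as $L\to\infty$, the terms with $j=r$ dominate both traces in (1).

*Proposition 1.* Suppose that $J_n/\sqrt n\to\infty$. The number of perturbed blocks above is binomial with mean $O(\sqrt n)$, and each contributes at most two changes. So there are more than $J_n$ changes with probability at most $(K\sqrt n/J_n)^{J_n/2}=o(1/n)$. The target lies in a fixed ball, onto which any estimator may be projected. Removing the exceptional event therefore changes the Bayes risk by $o(1/n)$, and the conclusion of Theorem 2 persists.

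Suppose that $J_n/\sqrt n\to0$. The lower bound is the classical one for the i.i.d. submodel, whose efficient influence function is $mh_1$ (van der Vaart, 1998, Theorem 25.21). For the upper bound, compute $\bar Y$ with a fixed window $L_1\ge L$. At most $(J_n+1)L_1$ indices lie in segments shorter than $L_1$, so Lemma 1 shows that the bias is $o(n^{-1/2})$. For small $\epsilon$, (9) bounds the total variance by $(1+C\epsilon\sqrt{L_1/L})\operatorname{tr}\Gamma_{L_1}/n$. Let $\epsilon\downarrow0$ and then $L_1\to\infty$, noting that $\Gamma_{L_1}\to m^2\Sigma_1$. ∎

### A.5 Proof of Theorem 3

Applying (9) in each coordinate gives

$$
R_{n,d}\le(1+C\epsilon)d\Gamma_L/n,\qquad R^{\rm or}_{n,d}\le(1+C\epsilon)d\Lambda_L/n .
$$

Now use independent copies of the scalar oracle prior in the $d$ coordinates. They share one partition, so (15) gives $R_{n,d}\ge R_{n,d}^{\rm or}\ge(1-o(1))d\Lambda_L/n$. Two bounds remain.

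**Lower bound when $d/n\to0$.** Take $\mathcal I$, $\nu_I$ and $s_I$ from Lemma 2, and put $\varrho=A\sqrt{\Gamma_L/n}$. In each block, draw one interval $I$ uniformly from $\mathcal I$. Then, independently for each coordinate $a$, draw a law from

$$
\big(1-|\mathcal I|\varrho\|\nu_I\|\big)[F]+|\mathcal I|\big(\varrho|\nu_I|+u_a\nu_I\big),\qquad |u_a|\le\varrho .
$$

Coordinate $a$ receives this law on $I$ and the law $F$ elsewhere. For large $n$ this defines a prior on the class (A3).

Given $I$, the density $q_{I,a}$ of coordinate $a$ in the block is $1+O(n^{-1/2})$ in supremum norm. Its derivative in $u_a$ is $|\mathcal I|s_I$. Thus $Q_I=\prod_aq_{I,a}$ satisfies, under the homogeneous law,

$$
\mathbb E(Q_I-1)^2\le(1+K/n)^d-1\to0 . \tag{16}
$$

The block density is $Q=|\mathcal I|^{-1}\sum_IQ_I$, and its score in $u_a$ is

$$
\sum_I\frac{Q_I}{Q}\,\frac{s_I(x_{\cdot a})}{q_{I,a}} .
$$

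This score is uniformly bounded, since $Q_I/Q\le|\mathcal I|$. By (16), its difference from $s(x_{\cdot a})$ tends to zero in probability, and $Q\to1$ in $L^1$. Both convergences are uniform in $a$ and $u$. The information per block therefore tends to $\|s\|^2$.

The slope of $\mathbb E_u\bar\theta_a$ in $u_a$ is again $NB/n$, and $\operatorname{Var}_u(\bar\theta_a)=O(n^{-3/2})$. So (15) holds with $V_a=\Gamma_L$, and the lower bound follows as before.

**Upper bound when $d/n\to\infty$.** We combine a kernel segmentation criterion, as in Arlot, Celisse and Harchaoui (2019), with limited translation in the spirit of Efron and Morris (1971).

*Step 1: a quadratic form that controls the bias.* Regard $h$ as a Hilbert–Schmidt operator $\mathsf H:L^2(F)\to L^2(F^{m-1})$. The positive operator $\mathsf K=(\mathsf H^*\mathsf H)^{1/2}$ has a symmetric kernel $\mathsf k\in L^2(F^2)$.

For a unit vector $q\in L^2(F^{m-2})$, the form $\langle h,p\otimes p'\otimes q\rangle$ defines a self-adjoint operator $\mathsf M$ with $\mathsf M^2\preceq\mathsf K^2$. The square root is operator monotone, so $|\mathsf M|\preceq\mathsf K$. By homogeneity, for all $q$,

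$$
|\langle h,p\otimes p'\otimes q\rangle|\le\langle\mathsf Kp,p\rangle^{1/2}\langle\mathsf Kp',p'\rangle^{1/2}\|q\|. \tag{17}
$$

Fix a coordinate $a$ and an interval $I$ with $L\le|I|<2L$. Put $p_t=dF_{t,a}/dF$, and let $U_a^{\mathsf k}(I)$ be the U-statistic of coordinate $a$ with kernel $\mathsf k$. Define

$$
H_a(I)=\sum_{t\in I}\langle\mathsf Kp_t,p_t\rangle-|I|\,\mathbb EU_a^{\mathsf k}(I)
=\frac{|I|}{|I|-1}\sum_{t\in I}\langle\mathsf K(p_t-\bar p),p_t-\bar p\rangle,
$$

where $\bar p$ is the average of the $p_t$ over $I$. This quantity is nonnegative, and it vanishes if the law is constant on $I$.

Expand $|I|\mathbb EU_a(I)$ and $\sum_{t\in I}\theta_{t,a}$ in the differences $p_t-\bar p$. The constant terms agree and the linear terms vanish. Every other term contains at least two differences, so (17) gives

$$
\Big||I|\,\mathbb EU_a(I)-\sum_{t\in I}\theta_{t,a}\Big|\le KH_a(I). \tag{18}
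$$

If $m=2$ and $\pm h$ is conditionally positive definite, we may take $\mathsf k=\pm h$ instead. Then $H_a(I)\ge0$, and (18) holds with equality for $K=1$. This covers Examples 1 and 2 without knowledge of $F$.

*Step 2: segmentation.* Assign the coordinates to two groups by independent fair coins. For one group, put

$$
W(I)=\sum_{a\text{ in the group}}|I|\,U_a^{\mathsf k}(I).
$$

Let $\hat{\mathcal P}$ maximize $\sum_{I\in\mathcal P}W(I)$ over partitions into intervals with lengths in $[L,2L)$. Taking expectations over both coins and data, for each deterministic $\mathcal P$,

$$
\sum_{I\in\mathcal P}\mathbb EW(I)=\text{const}-\frac12\sum_{a=1}^d\sum_{I\in\mathcal P}H_a(I).
$$

The double sum vanishes for a refinement of the true partition. There are at most $nL$ admissible intervals, and $\operatorname{Var}W(I)\le Kd$ by independence of the coordinates. Comparing $\hat{\mathcal P}$ with that refinement gives

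$$
\mathbb E\sum_{a=1}^d\sum_{I\in\hat{\mathcal P}}H_a(I)\le4\sum_I\mathbb E|W(I)-\mathbb EW(I)|\le Kn\sqrt d . \tag{19}
$$

Do this for both groups. For each coordinate $a$, let $O_a=n^{-1}\sum_I|I|U_a(I)$, where the partition comes from the group not containing $a$. Conditionally on the coins and that group's data, write

$$
O_a=\bar\theta_a+b_a+e_a,
$$

with $b_a$ the conditional bias. By (9), (18) and (19),

$$
\mathbb Ee_a^2\le(1+C\epsilon)\Lambda_L/n,\qquad \mathbb E\sum_a|b_a|\le K\sqrt d .
$$

*Step 3: repair.* Put $\lambda=(d/n)^{1/4}n^{-1/2}$. Let $T_a$ be the projection of $O_a$ onto $[\bar Y_a-\lambda,\bar Y_a+\lambda]$, and put $e'_a=\bar Y_a-\bar\theta_a$. Considering separately whether $\bar\theta_a$ belongs to this interval, we find

$$
|T_a-\bar\theta_a|\le|e_a|+\min(|b_a|,2\lambda)+2|e_a'|\,1\{|e_a'|>\lambda\}.
$$

For the second term,

$$
\mathbb E\sum_a\min(|b_a|,2\lambda)^2\le2K\lambda\sqrt d=2K(d/n)^{3/4}=o(d/n).
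$$

For the third term, the variables $n(e'_a)^2$ are uniformly integrable over the model. To see this, split $h$ into a bounded kernel and a kernel of small $L^2(F^m)$ norm. The first produces a bounded, finitely dependent sequence, whose centred sum has fourth moment $O(n^2)$. The second is controlled by (9). Since $\lambda\sqrt n\to\infty$, the squares of the third terms also have total expectation $o(d/n)$.

Minkowski's inequality yields $\mathbb E\|T-\bar\theta\|^2\le(1+C\epsilon+o(1))d\Lambda_L/n$. Averaging $T$ over the coins removes the randomization without increasing the risk. ∎

### A.6 Proof of Theorem 4

Take any sequence in $\mathcal H_n(\delta,n^{1/3})$, with $\delta\ge0$, that satisfies the moment bound. By Lemma 1,

$$
\mathbb E\mathcal C_n=\delta\tau(1-\tau)\sqrt n+O(n^{1/3}).
$$

The variables $Y_t-\theta_t$ are centred and have bounded fourth moments. Each depends only on observations at circular distance less than $L$ from $t$. Let $Z_i$ be the sum of $v_t(Y_t-\theta_t)$ over $B_i$ with its first and last $L$ indices removed. The $Z_i$ are independent, and $\mathbb EZ_i^4=O(n^{3/2})$. With $\sigma_n^2=\sum_i\mathbb EZ_i^2$,

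$$
\mathcal C_n-\mathbb E\mathcal C_n=\sum_iZ_i+O_P(n^{1/4}),\qquad \sum_iZ_i^2=\sigma_n^2+O_P(n^{7/8}).
$$

The definition of $\mathcal H_n$ and the bound $\mathbb E(\bar Y-\bar\theta)^2=O(1/n)$ show that $\sum_{t\in B_i}v_t(Y_t-\bar Y)-Z_i$ has $L^2$ norm $O(n^{1/3})$. Hence

$$
\hat\sigma_n=\max(\sigma_n,\sqrt n/\log n)+O_P(n^{11/24}).
$$

Along subsequences with $\sigma_n\ge\sqrt n/\log^2n$, Lyapunov's theorem gives $\sum_iZ_i/\sigma_n\Rightarrow N(0,1)$. Along subsequences with the opposite inequality, Chebyshev's inequality gives $\sum_iZ_i=o_P(\hat\sigma_n)$. For $\delta=0$ this proves (i).

On $\mathcal N_\epsilon$, each covariance $\operatorname{Cov}(Y_s,Y_t)$ is within $K\epsilon$ of its value under $F^n$, because it involves at most $4L$ observations. It vanishes at circular distances of $2L$ or more. By Theorem 1, $\sum_t\operatorname{Cov}_F(Y_s,Y_t)=\Gamma_L$. So $\sigma_n^2/n=\tau(1-\tau)\Gamma_L+O(\epsilon)+o(1)$, which proves (ii). ∎

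### A.7 Proof of Theorem 5

Fill each side of $k^*$ from the left with blocks of length $B$, leaving fewer than $B$ indices on each side. In both cases we construct block priors indexed by $|u|\le\varrho:=\delta/\sqrt n$. Their marginal densities will satisfy, in supremum norm,

$$
q_0=1+O(n^{-1/2}),\qquad q_u-q_0=us+O(1/n), \tag{20}
$$

for a fixed bounded function $s$. The null prior uses $u=0$. The alternative prior uses $u=\delta v_t/\sqrt n$, which is constant on each side of $k^*$.

Under the null mixture, the variables $q_u/q_0-1$ are independent across blocks, centred, and uniformly $O(n^{-1/2})$. Their variances are $u^2\|s\|^2+O(n^{-3/2})$. The log likelihood ratio therefore converges to $N(-\mu^2/2,\mu^2)$, where

$$
\mu^2=\delta^2\tau(1-\tau)\|s\|^2/B .
$$

By the Neyman–Pearson lemma and Le Cam's third lemma, a test of asymptotic level $\alpha$ has limiting average power at most $\Phi(\mu-z_{1-\alpha})$. It remains to construct priors that concentrate on the two hypotheses and to bound $\|s\|^2/B$.

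*The case $\Delta_n=n^{1/3}$.* Use the prior (14) with $d=1$, and give the leftover indices the law $F$. Then (20) holds, with $\|s\|^2/B\le(1+C\gamma)/\Gamma_L$.

By (3), the sum of $\theta_t$ over a block has mean $B(\vartheta_n+u)$, where $\vartheta_n=\theta(F)+O(n^{-1/2})$ does not depend on $u$. Its variance is $O(n^{-1/2})$. Kolmogorov's inequality bounds the cumulative deviations by $O_P(n^{1/4})$. So both priors lie in their hypotheses with probability tending to one. Let $\gamma\downarrow0$.

*The case $\Delta_n=0$.* Choose a bounded mean-zero $\psi$ with $m\langle h_1,\psi\rangle=1$. Choose a finite sum $\tilde f=\sum_l\lambda_le_l^{\otimes2}$, with each $e_l$ bounded and orthogonal to $1$ and $h_1$. These can be taken arbitrarily close in $L^2$ to $h_1/(m\|h_1\|^2)$ and $h_2^\circ$, respectively.

By (5) and the implicit function theorem, there are smooth functions $y_l$ near the origin such that

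$$
G_l(x,u)=\big(1+xe_l+y_l(x,u)\psi\big)F
\quad\text{satisfies}\quad
\theta(G_l(x,u))=\theta(F)+u .
$$

The law $G(u)=G_l(0,u)$ does not depend on $l$, and

$$
y_l(0,u)=u+O(u^2),\qquad y_l(x,0)=-\binom m2\langle h_2,e_l^{\otimes2}\rangle x^2+O(x^3).
$$

Use $B$, $\mathcal I$ and $\beta_{2,I}$ from Section A.3, and fix a small $z>0$. A label $(I,l,x)$ assigns $G_l(x,u)$ to $I$ and $G(u)$ to the rest of the block. Let $\nu$ give the labels with $x=-z,0,z$ the masses

$$
\frac{\binom m2\beta_{2,I}\lambda_l}{2z^2\,\Gamma_L^\circ}\,(1,-2,1).
$$

Draw a label from $\varrho|\nu|+u\nu$. With the remaining probability, assign $G(u)$ to the whole block. Leftover indices also receive $G(u)$, which changes the likelihood ratio by a factor $1+O(n^{-1/2})$.

These priors lie exactly in the two hypotheses, and in $\mathcal N_\epsilon$ for small $z$ and large $n$. They satisfy (20), and as $z\downarrow0$ the function $s$ converges uniformly to

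$$
\sum_{t=1}^B\Big\{1-\frac{\binom m2^2\langle h_2,\tilde f\rangle}{\Gamma_L^\circ}\sum_{I\ni t}\beta_{2,I}\Big\}\psi(x_t)
+\frac{\binom m2}{\Gamma_L^\circ}\sum_{|S|=2}\omega_S\tilde f(x_S).
$$

By (10), $\sum_{I\ni t}\beta_{2,I}=c_2$ for all but at most $6L$ indices, where it is $O(\gamma^{-1})$. As $\psi$ and $\tilde f$ approach their targets, the coefficient of $\psi(x_t)$ at the former indices tends to $m^2\|h_1\|^2/\Gamma_L^\circ$. Using (11), we can therefore arrange that

$$
\frac{\|s\|^2}{B}\le\frac{m^2\|h_1\|^2+\binom m2^2c_2\|h_2^\circ\|^2}{(\Gamma_L^\circ)^2}+O(\gamma)=\frac1{\Gamma_L^\circ}+O(\gamma).
$$

Letting $\gamma\downarrow0$ completes the proof. ∎
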